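# Exponential Consensus of Linear Agents over Jointly Connected Balanced Networks: The Worst-Case Instability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how unstable $N$ identical linear agents $(A,B)$ can be if a constant feedback matrix is to bring them to exponential consensus over a jointly $(\delta,T)$-connected network. The network is undirected or weight-balanced, with measurable weights and degrees at most $d$. Let $\rho=\delta/(dT)$, and let $q\ge1$ bound the codimension of the range of $B$. We prove that one feedback matrix works for all such networks if $(A,B)$ is stabilizable and the eigenvalues of $A$ have real parts at most $(c\rho)^{2q}/(N^2T)$, where $c>0$ is an absolute constant. Neither the precompactness assumption nor the synchronization index condition of Ma, Qin, Anderson and Wang is required. For $N\ge3$ and $\rho$ small in terms of $q$, the bound is optimal apart from the value of $c$: there are controllable single-input agents with growth rate $(C\rho)^{2q}/(N^2T)$, where $C$ is absolute, and an admissible undirected network on which every constant feedback matrix fails. We also show that, for $N\ge3$, the agents can be synchronized by a constant gain on each bounded, balanced, jointly connected network if and only if they are stabilizable and have no eigenvalue in the open right-half plane.

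## I. Introduction

Consensus over a dynamic network depends on a competition between the agents' own dynamics, which may drive them apart, and links that act only part of the time. For integrator agents on undirected networks with bounded weights, joint $(\delta,T)$-connectivity is necessary and sufficient for exponential consensus [2]. For agents with unstable modes and fewer inputs than states, one also needs to know how much instability such a network can overcome.

Several partial answers are available. Su and Huang [3] treated marginally stable agents on undirected switching networks. Directed networks have been handled with dynamic controllers [4] and for chains of integrators [5]. Wang, Zhu and Feng [6] allowed exponentially unstable agents whose growth rate is below a synchronizability exponent of the topology, and Chen, Liu and Huang [7] recently obtained a leader-following counterpart. These last two works use high gain on undirected networks. They rely on a positive dwell time and a positive lower bound for the nonzero Laplacian eigenvalues. For two single-input agents, the problem is that of stabilizing a persistently excited system. Chitour and Sigalotti [8] solved it for controllable systems with spectrum in the closed left-half plane, and showed that it can be unsolvable otherwise.

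The closest work is that of Ma, Qin, Anderson and Wang [1], who consider undirected networks with bounded measurable weights. Besides controllability and joint connectivity, their main theorem [1, Theorem 4] has two hypotheses. The time shifts of the Laplacian must form a precompact set, and a *synchronization index* must be at least one. The index is defined through the closed-loop transition matrix. General analytic conditions that guarantee it, an explicit convergence rate, and the directed case are left open there.

The contributions of this paper are as follows. Throughout, the network is weight-balanced with bounded measurable weights, and $\rho,q$ are as in the abstract.

1. We replace both hypotheses by the explicit condition $\Re\lambda\le(c\rho)^{2q}/(N^2T)$ for all $\lambda\in\sigma(A)$ (Theorem 5). For a given $q$, it does not involve the state dimension, the frequencies or the Jordan structure of $A$. When $\sigma(A)$ lies in the closed right-half plane, as in [1], the same expression is a guaranteed convergence rate.
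2. For $N\ge3$ and $\rho$ small in terms of $q$, we prove a matching impossibility result for all constant feedback matrices (Theorem 4). Thus the powers of $\rho$, $N$ and $T$ are optimal.
3. If the largest real part of an eigenvalue of $A$ is zero, we show that stabilizability and joint connectivity are necessary and sufficient. For $N\ge3$, joint connectivity is not sufficient for any exponentially unstable agent model (Corollary 2).

Our margin concerns the worst case over agents and networks. On a particular network, the tests of [1] and [6] may certify a larger instability. The factor $N^{-2}$ is familiar from scalar averaging [9]. The factor $\rho^{2q}$ is the cost of partial-state coupling.

Section II formulates the problem. Section III gives the inequality that takes the place of precompactness. Section IV states the necessary and the sufficient conditions, and Section V contains the proofs. Examples and conclusions follow in Sections VI and VII.

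*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $|E|$ is the Lebesgue measure of $E$, and $\mathrm i^2=-1$. The symbols $M^H$ and $M^\dagger$ denote the conjugate transpose and the pseudoinverse. We put $\mu(A)=\max\{\Re\lambda:\lambda\in\sigma(A)\}$ and $J=I_N-\frac1N\mathbf 1\mathbf 1^\top$. A matrix is *Schur* if its spectral radius is less than one. An absolute constant depends on no parameter.

*Graph Basics:* A dynamic graph $\mathcal G(t)$ on $N\ge2$ nodes has weights $w_{ij}(t)\ge0$ with $w_{ii}=0$, degrees $\Delta_i=\sum_jw_{ij}$, and Laplacian $L=\operatorname{diag}(\Delta_i)-[w_{ij}]$. It is *balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$ and $t$. Undirected graphs are balanced. Put $\bar w_{ij}=(w_{ij}+w_{ji})/2$. For a balanced graph with degrees at most $d$, expansion and the Cauchy–Schwarz inequality give
$$
y^\top(L\otimes I)y=\sum_{i<j}\bar w_{ij}\|y_i-y_j\|^2,\qquad \|(L\otimes I)y\|^2\le 2d\,y^\top(L\otimes I)y. \tag{1}
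$$

## II. Problem of Interest and Preliminary Observations

### A. System Model and Problem of Interest

The agents obey
$$
\dot x_i=Ax_i+BK\sum_{j=1}^Nw_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N,
$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $K\in\mathbb R^{m\times n}$ is constant. On a balanced graph, the error $e=(J\otimes I_n)x$ satisfies
$$
\dot e=(I_N\otimes A-L(t)\otimes BK)e,\qquad \sum_ie_i=0. \tag{2}
$$

**Definition 1.** *Global uniform exponential consensus* (GUEC) holds if there are $\gamma_1,\gamma_2>0$ such that $\|e(t)\|\le\gamma_1e^{-\gamma_2(t-s)}\|e(s)\|$ for all solutions of (2) and all $t\ge s\ge0$.

*Problem of Interest.* Determine how large $\mu(A)$ can be if GUEC is to be achievable on all networks with given connectivity parameters.

### B. Analysis Framework

As in [1], we use a Lyapunov function $V=\sum_ie_i^\top Pe_i$. The matrix $P$ comes from the following lemma.

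**Lemma 1.** *Let $(A,B)$ be controllable, $n-\operatorname{rank}B\le q$, $\gamma>0$, and $0\le\Re\lambda\le\gamma$ for all $\lambda\in\sigma(A)$. Put $\theta=5(q+1)\gamma$. Then there are $W>0$ and $R\ge0$ such that*
$$
(A+\gamma I)W+W(A+\gamma I)^\top=BRB^\top\le\theta W. \tag{3}
$$

The equality in (3) is the parametric Lyapunov equation of low-gain design [10]. The lemma adds that a suitable $R$ makes $\theta$ independent of $n$. Condition (3) is linear in $(W,R)$. Given a solution, we set
$$
P=W^{-1},\qquad K=\delta^{-1}(B^\top PB)^\dagger B^\top P. \tag{4}
$$
Then $\delta BK$ is the $P$-orthogonal projection onto $\operatorname{Ran}B$.

### C. Assumptions and Definitions

**Assumption 1.** The graph is balanced, its weights are measurable, and its degrees are bounded by some $d>0$.

**Definition 2** (cf. [1], [2])**.** The graph is *jointly $(\delta,T)$-connected* if, for every $t\ge0$, the pairs $\{i,j\}$ with $\int_t^{t+T}\bar w_{ij}\ge\delta$ form a connected graph on all $N$ nodes. It is *jointly connected* if this holds for some $\delta,T>0$.

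Let $\mathfrak G(N,\delta,T,d)$ be the class of jointly $(\delta,T)$-connected graphs that satisfy Assumption 1 with the bound $d$. Its *duty ratio* is
$$
\rho=\frac{\delta}{dT}.
$$
We assume $\rho\le1$, since otherwise the class is empty. Measuring time in units of $T$ and replacing $(A,K,w_{ij})$ by $(TA,TdK,w_{ij}/d)$ reduces the problem to
$$
T=d=1,\qquad\delta=\rho. \tag{5}
$$

## III. An Observability Inequality for Measurable Weights

In [1], precompactness yields a uniform lower bound for a closed-loop Gramian. We use a quantitative inequality instead. It bounds the output of a forced conservative system in terms of the input and of what is seen through an arbitrary weight.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $S$ be a real skew-symmetric matrix, and let $\Pi$ be an orthogonal projection with $\dim\operatorname{Ker}\Pi\le q$, where $q\ge1$. Let $\dot z=Sz+v$ on $[0,1]$ with $v\in L^2$. If $w:[0,1]\to[0,1]$ is measurable and $\int_0^1w\ge\rho>0$, then*
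$$
\int_0^1\|\Pi z\|^2\le\Big(\frac{C_1}{\rho}\Big)^{2q}\Big(\frac1\rho\int_0^1w\|\Pi z\|^2+\rho\int_0^1\|v\|^2\Big). \tag{6}
$$

**Remark 1.** No regularity of $w$ and no bound on $S$ is assumed. The small coefficient $\rho$ of the input term is what leads to the optimal exponent in Theorem 5.

## IV. Necessary and Sufficient Conditions for Exponential Consensus

### A. Necessary Conditions for Exponential Consensus

The first result extends [1, Theorems 2 and 3]. It needs neither precompactness nor a special form of $K$.

**Theorem 2.** *Let Assumption 1 hold and $\mu(A)\ge0$. If some $K$ achieves GUEC, then $(A,B)$ is stabilizable and $\mathcal G(t)$ is jointly connected.*

For exponentially unstable agents, these two conditions are not sufficient.

**Theorem 3.** *Let $N\ge3$ and $\mu(A)>0$. There is a jointly connected undirected network, switching among four graphs with a positive dwell time, on which no choice of $B$ and $K$ achieves GUEC.*

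The next theorem shows how little instability can cause failure when the connectivity parameters are prescribed.

**Theorem 4.** *There are an absolute constant $C$ and numbers $\rho_q>0$, $q\ge1$, with the following property. Let $N\ge3$ and $\rho\le\rho_q$. Then there are a controllable single-input pair $(A_0,b)$ of dimension $q+1$, with $A_0$ skew-symmetric, and an undirected graph in $\mathfrak G(N,\delta,T,d)$, such that no $K$ achieves GUEC for $(A_0+\mu I,b)$ on this graph when*
$$
\mu\ge\frac{(C\rho)^{2q}}{N^2T}.
$$
*The graph is piecewise constant with dwell time at least $4\rho T$.*

**Remark 2.** The graphs in Theorems 3 and 4 satisfy the precompactness assumption, by [1, Corollary 2]. That assumption therefore does not improve the order of the worst-case margin. The graph in Theorem 4 has arbitrarily small positive weights, so it lies outside the setting of [6], [7].

### B. Sufficient Conditions for Exponential Consensus

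**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $q\ge1$. Suppose that $(A,B)$ is stabilizable, $n-\operatorname{rank}B\le q$, and*
$$
\mu(A)\le\gamma:=\frac{(c\rho)^{2q}}{N^2T}. \tag{7}
$$
*Then a single matrix $K$ achieves GUEC, with common constants, on every graph in $\mathfrak G(N,\delta,T,d)$. If $\sigma(A)$ lies in the closed right-half plane, then $K$ can be taken from (3) and (4), and*
$$
V(t)\le2e^{-2\gamma(t-s)}V(s),\qquad t\ge s\ge0. \tag{8}
$$

Define the *instability margin* $\mu_q^*$ as the supremum of the numbers $\mu$ with the following property. For every stabilizable pair, of any dimension, with $n-\operatorname{rank}B\le q$ and $\mu(A)\le\mu$, some $K$ achieves GUEC on all of $\mathfrak G(N,\delta,T,d)$. Theorems 4 and 5 determine its order.

**Corollary 1.** *For $q\ge1$, $N\ge3$ and $\rho\le\rho_q$,*
$$
\frac{(c\rho)^{2q}}{N^2T}\le\mu_q^*\le\frac{(C\rho)^{2q}}{N^2T}.
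$$
*The same bounds hold if only undirected graphs are admitted, or if $K$ may depend on the graph.*

Condition (7) is automatic when $\mu(A)\le0$. Theorems 2, 3 and 5 therefore give two exact characterizations.

**Corollary 2.**

*(i) Let Assumption 1 hold and $\mu(A)=0$, with Jordan blocks of any size. Some $K$ achieves GUEC if and only if $(A,B)$ is stabilizable and $\mathcal G(t)$ is jointly connected.*

*(ii) Let $N\ge3$. Every jointly connected graph satisfying Assumption 1 admits a $K$ that achieves GUEC if and only if $(A,B)$ is stabilizable and $\mu(A)\le0$.*

**Remark 3.** For single-input agents with spectrum in the closed right-half plane, Theorem 5 gives an analytic way to meet the index condition of [1] on the error subspace. The gain (4) is $B^\top\tilde P$, where $\tilde P=P/(\delta B^\top PB)$. By (3),
$$
A^\top\tilde P+\tilde PA-\kappa_1\tilde PBB^\top\tilde P+2\gamma\tilde P=0,\qquad\kappa_1=\delta RB^\top PB\le\delta\theta.
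$$
Inequality (13) below and $e^{2\gamma T}\le2$ show that the constant $\kappa_2$ of [1, Theorem 4] can be taken to be $\delta\theta$ on this subspace. Hence $\kappa_2/\kappa_1\ge1$.

## V. Proofs of Main Results

### A. Proof of Lemma 1

Put $F=A+\gamma I$. For $R\ge0$, the matrix
$$
W(R)=\int_0^\infty e^{-Ft}BRB^\top e^{-F^\top t}\,dt
$$
solves the equality in (3). It suffices to show that the convex cone $\{\theta W(R)-BRB^\top:R\ge0\}$ contains a positive definite matrix.

Suppose it does not. By separation, there is a nonzero $Y\ge0$ with $\operatorname{tr}[Y(\theta W(R)-BRB^\top)]\le0$ for all $R\ge0$. The nonzero matrix $Z=\int_0^\infty e^{-F^\top t}Ye^{-Ft}dt$ then satisfies
$$
F^\top Z+ZF=Y,\qquad B^\top(Y-\theta Z)B\ge0.
$$
The kernel of $Z$ is $F$-invariant and lies in $\operatorname{Ker}Y$. Give $\mathbb R^n/\operatorname{Ker}Z$ the inner product induced by $Z$. Let $n'\ge1$ be its dimension, and let $m'$ be the dimension of the image of $\operatorname{Ran}B$ in it. Controllability gives $m'\ge1$, so $n'\le m'+q\le(q+1)m'$.

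On the quotient, the trace of the form $Y$ is twice the trace of the map induced by $F$. It is thus at most $4\gamma n'$. On the other hand, this form is nonnegative and is at least $\theta$ on the unit vectors of an $m'$-dimensional subspace. Its trace is therefore at least $\theta m'\ge5\gamma n'$, a contradiction. ∎

### B. Proof of Theorem 1

We use the following case of the Turán–Nazarov inequality.

**Lemma 2** (Nazarov [11])**.** *There is an absolute constant $C_0\ge1$ such that, for every $p(t)=\sum_{j=1}^ra_je^{\mathrm i\omega_jt}$ with $a_j\in\mathbb C$, $\omega_j\in\mathbb R$, and every measurable $E\subset[0,1]$ with $|E|>0$,*
$$
\sup_{[0,1]}|p|\le(C_0/|E|)^{r-1}\sup_E|p|.
$$

We first extend it to forced sums. The removal of an extreme frequency by differentiation is borrowed from [11], and the zero count is a classical argument of de la Vallée Poussin.

**Lemma 3.** *Let $q,w,\rho$ be as in Theorem 1. Let complex functions $z_0,\dots,z_q$ satisfy $\dot z_j=\mathrm i\omega_jz_j+v_j$ on $[0,1]$, with $\omega_j\in\mathbb R$ and $v_j\in L^2$. Put $y=\sum_jz_j$. Then, for an absolute constant $C_1\ge1$,*
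$$
\sup_{[0,1]}|y|^2\le\Big(\frac{C_1}\rho\Big)^{2q}\Big(\frac1\rho\int_0^1w|y|^2+\rho\sum_j\int_0^1|v_j|^2\Big).
$$

*Proof.* Take any $\varepsilon>0$ whose square is at least the last bracket. By Chebyshev's inequality, the integral of $w$ over $\{|y|>2\varepsilon\}$ is at most $\rho/4$. Hence $E=\{|y|\le2\varepsilon\}$ has measure at least $3\rho/4$. Put
$$
p(t)=\sum_jz_j(0)e^{\mathrm i\omega_jt},\qquad M=\sup_{[0,1]}|p|,\qquad h=\sum_j|v_j|,\qquad\eta=\|h\|_{L^2}.
$$
Then $\eta\le\sqrt{2q/\rho}\,\varepsilon$ and $|y-p|\le\eta$. It suffices to bound $M$.

Let $\Omega=\omega_{\max}-\omega_{\min}$. The functions $\dot p-\mathrm i\omega_{\min}p$ and $\dot p-\mathrm i\omega_{\max}p$ differ by $\mathrm i\Omega p$, so one of them has supremum norm at least $\Omega M/2$. Multiply all $z_j$ and $v_j$ by the corresponding factor $e^{-\mathrm i\omega t}$ and relabel. We may then assume
$$
\omega_0=0,\qquad|\omega_j|\le\Omega,\qquad\sup|\dot p|\ge\Omega M/2.
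$$
In particular, $\dot p$ has at most $q$ terms.

*Case I: $\sup|\dot p|\le M/2$.* Then $|p|\ge M/2$ on $[0,1]$. Evaluating at a point of $E$ gives $M\le4\varepsilon+2\eta$.

*Case II: $\sup|\dot p|>M/2$.* Put
$$
\Lambda=\max\{1,\Omega\},\qquad\beta=\frac{\Lambda M}2\Big(\frac\rho{4C_0}\Big)^{q-1}.
$$
Since $\sup|\dot p|\ge\Lambda M/2$, Lemma 2 shows that $\{|\dot p|<\beta\}$ has measure at most $\rho/4$. For $q=1$ this set is empty, because $|\dot p|$ is constant. Thus $|\dot p|\ge\beta$ on a subset of $E$ of measure at least $\rho/2$. After multiplying all functions by one of $\pm1,\pm\mathrm i$, the set $O=\{\Re\dot p>\beta/2\}$ satisfies $|O\cap E|\ge\rho/8$.

We claim that $O$ consists of at most $27q^2\Lambda$ intervals. The real analytic function $f=\Re\dot p-\beta/2$ is not identically zero. It is annihilated by $D\prod_{j=1}^q(D^2+\omega_j^2)$, where $D=d/dt$. This operator has order $k=2q+1$, and its coefficient of $D^{k-l}$ is at most $\binom kl\Lambda^l$. Suppose $f$ has $k$ zeros in an interval $I$ of length $1/(2k\Lambda)$. Rolle's theorem gives $\sup_I|f^{(k-l)}|\le|I|^l\sup_I|f^{(k)}|$ for $l\le k$, and so
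$$
\sup_I|f^{(k)}|\le\big((1+\Lambda|I|)^k-1\big)\sup_I|f^{(k)}|\le(e^{1/2}-1)\sup_I|f^{(k)}|.
$$
This forces $f\equiv0$, a contradiction. Since $[0,1]$ is covered by at most $3k\Lambda$ such intervals, the claim follows.

Let $Y=\Re y$ and $E'=O\cap\{|Y|\le2\varepsilon\}$, so that $|E'|\ge\rho/8$. Almost everywhere, $\dot Y\mathbf 1_{\{|Y|\le2\varepsilon\}}$ is the derivative of the truncation of $Y$ to $[-2\varepsilon,2\varepsilon]$. Its integral over each interval of $O$ is therefore at most $4\varepsilon$. Moreover, $|\dot y-\dot p|\le\Lambda\eta+h$. It follows that
$$
\frac\beta2|E'|\le108q^2\Lambda\varepsilon+\Lambda\eta|E'|+\eta|E'|^{1/2}.
$$
Division by $|E'|$ gives $\beta/2\le870q^2\Lambda\varepsilon/\rho$. The factor $\Lambda$ cancels, and
$$
M\le3480\,q^2(4C_0)^{q-1}\rho^{-q}\varepsilon.
$$

In both cases $\sup|y|\le M+\eta\le(C_1/\rho)^q\varepsilon$ for an absolute $C_1$. ∎

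We now prove Theorem 1. Choose complex orthonormal coordinates in which $S$ is diagonal. Let the columns of $Z$ be an orthonormal basis of $\operatorname{Ker}\Pi$, and let $q'\le q$ be their number. We may assume $\Pi\ne0$. By the Cauchy–Binet formula,
$$
\|\Pi z\|^2=\det\big([z,Z]^H[z,Z]\big)=\sum_{\mathcal I}\Big|\sum_{j\in\mathcal I}a_{\mathcal Ij}z_j\Big|^2.
$$
Here $\mathcal I$ runs over the sets of $q'+1$ coordinates, and the $a_{\mathcal Ij}$ are cofactors depending only on $Z$. Evaluating this identity at the $j$th coordinate vector gives $\sum_{\mathcal I\ni j}|a_{\mathcal Ij}|^2\le1$.

For each $\mathcal I$, apply Lemma 3 to the functions $a_{\mathcal Ij}z_j$, $j\in\mathcal I$, adding zero functions if $q'<q$. Summation over $\mathcal I$ gives (6). ∎

### C. Proof of Theorem 2

The bound in Definition 1 also holds for complex solutions. Choose $T>0$ with $\sqrt{2N}\gamma_1e^{-\gamma_2T}\le1/2$. Let $\xi$ be any unit vector with $\xi^HA=\lambda\xi^H$ and $\Re\lambda\ge0$. For a nonempty proper set $\mathcal S$ of nodes, put $\phi=\sum_{i\in\mathcal S}\xi^He_i$. Since the graph is balanced,
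$$
\dot\phi=\lambda\phi+\xi^HBK\sum_{i\in\mathcal S,\,j\notin\mathcal S}(w_{ij}e_j-w_{ji}e_i).
$$
Start at time $s$ with error $\xi$ at one node of $\mathcal S$, error $-\xi$ at one node outside $\mathcal S$, and zero elsewhere. Then $\phi(s)=1$, $|\phi(s+T)|\le1/2$, and $\|e(t)\|\le\sqrt2\gamma_1$ for $t\ge s$. Integrating the derivative of $e^{-\lambda(t-s)}\phi(t)$ gives
$$
\frac12\le2\sqrt2\,\gamma_1\|\xi^HBK\|\sum_{i\in\mathcal S,\,j\notin\mathcal S}\int_s^{s+T}\bar w_{ij}.
$$
Thus $\xi^HB\ne0$, and $(A,B)$ is stabilizable by the Hautus test. A cut contains at most $N^2/4$ pairs. Hence, for every $s$, every cut contains a pair with $\int_s^{s+T}\bar w_{ij}\ge\delta:=1/(2N^2\gamma_1\|BK\|)$. This is joint $(\delta,T)$-connectivity. ∎

### D. Proof of Theorem 3

The following construction is also used for Theorem 4.

Give weight $1/2$ to the edges $\{i,i+1\}$ of the path on $N\ge3$ nodes. Let $Q_1$ and $Q_2$ be the Laplacians of the edges with $i$ odd and $i$ even, respectively. Both are orthogonal projections. The largest eigenvalue of $Q_1+Q_2$ is $1+\nu$, where $\nu=\cos(\pi/N)\in(0,1)$. Hence
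$$
L_*=(Q_1+Q_2)/(1+\nu)
$$
has the eigenvalue $1$. Its edge weights are at least $1/4$ and its degrees are at most $1$.

A *block* is a piecewise constant graph on a finite time interval. Given countably many blocks with lengths bounded below, form a *test graph* by concatenating them so that each block occurs in arbitrarily long uninterrupted runs. If GUEC holds on the test graph, Definition 1 applied to these runs shows that the transition matrix of (2) over each block is Schur.

**Lemma 4.** *Let $F,G,\Psi$ be $n\times n$ matrices, and put $R_k=(J-Q_k)\otimes F+Q_k\otimes G$. If $\Psi FG$, $\Psi GF$, $\Psi G^2$ and $(J\otimes\Psi)R_2R_1$ are Schur, then $|\operatorname{tr}(\Psi F^2)|\le15n$.*

*Proof.* The last of the four matrices has rank at most $n(N-1)$, so its trace has modulus at most $n(N-1)$. This trace equals
$$
c_0\operatorname{tr}(\Psi F^2)+c_1\operatorname{tr}(\Psi FG)+c_2\operatorname{tr}(\Psi GF)+c_3\operatorname{tr}(\Psi G^2).
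$$
Each $c_k$ is the trace of a product of two orthogonal projections, so $c_k\ge0$. Their sum is $N-1$. Since $\operatorname{tr}Q_1+\operatorname{tr}Q_2=N-1$,
$$
c_0=\operatorname{tr}[(J-Q_2)(J-Q_1)]=\operatorname{tr}(Q_2Q_1)=(N-2)/4.
$$
Therefore $|\operatorname{tr}(\Psi F^2)|\le n\,(2(N-1)-c_0)/c_0\le15n$. ∎

Now let $\mu(A)>0$. As $t\to\infty$, the function $e^{-\mu(A)t}\operatorname{tr}e^{At}$ differs by $o(1)$ from a trigonometric sum with positive mean square. Hence there is an $h>0$ with $|\operatorname{tr}e^{2Ah}|>15n$.

Form a test graph from the blocks $(Q_1,Q_2)$, $(L_*,0)$ and $(L_*,L_*)$, holding each Laplacian for time $h$. This graph is jointly $(h/4,4h)$-connected. If GUEC held, Lemma 4 would apply with $F=e^{Ah}$, $G=e^{(A-BK)h}$ and $\Psi=I$, because $FG$ and $GF$ have the same spectrum. This contradicts the choice of $h$. ∎

### E. Proof of Theorem 4

We use the normalization (5). Put
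$$
n=q+1,\qquad\tau=4\rho,\qquad\omega=16\pi,\qquad\omega_j=(2j-q)\omega\quad(0\le j\le q).
$$
Let $A_0$ be real and skew-symmetric with the simple eigenvalues $\mathrm i\omega_j$. Then $e^{A_0/8}=I$. Choose a real $b$ with $(A_0,b)$ controllable. For a real row vector $K$, define
$$
\Phi_a=e^{-A_0\tau}e^{(A_0-abK)\tau}\quad(0\le a\le1),\qquad\Phi=\Phi_1.
$$

The main step is to show that every gain achieving GUEC leaves an eigenvalue of $\Phi$ very close to $1$. Two auxiliary lemmas come first. The first is an entrywise variant of the resolvent estimates of Davies and Simon [12] and Zarouf [13], proved by the same interpolation method.

**Lemma 5.** *Let $M$ be an $n\times n$ Schur matrix with $|(M^l)_{jj}|\le\alpha$ for some $j$ and all $l\ge0$. Then*
$$
|((I-M)^{-1})_{jj}|\le\frac{3\cdot2^n\alpha}{\operatorname{dist}(1,\sigma(M))}.
$$

*Proof.* Let $\|f\|_+$ be the sum of the moduli of the Taylor coefficients of $f$ at $0$. This norm is submultiplicative. For the eigenvalues $\lambda_1,\dots,\lambda_n$ of $M$, put $r_k=1-|1-\lambda_k|/2\in(0,1)$ and
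$$
h_k(z)=\frac{(1-r_k)(z-\lambda_k)}{(1-\lambda_k)(1-r_kz)}=\frac{1-r_k}{1-r_kz}-\frac{1-r_k}{1-\lambda_k}\cdot\frac{1-z}{1-r_kz}.
$$
Then $\|h_k\|_+\le1+\frac12\cdot2=2$. Also,
$$
\frac{1-h_k}{1-z}=\Big(r_k+\frac{1-r_k}{1-\lambda_k}\Big)\frac1{1-r_kz}
$$
has norm at most $3/|1-\lambda_k|$. By telescoping, $f=(1-\prod_kh_k)/(1-z)$ has norm at most $3\cdot2^n/\operatorname{dist}(1,\sigma(M))$. The Cayley–Hamilton theorem gives $f(M)=(I-M)^{-1}$, and $|f(M)_{jj}|\le\alpha\|f\|_+$. ∎

For $\kappa\ge0$, define
$$
(\mathcal T_\kappa\phi)(s)=(1+\kappa)\int_0^se^{-\kappa(s-t)}\phi(t)\,dt,\qquad X(\kappa)_{lk}=\int_0^1s^l\,(\mathcal T_\kappa s^k)'\,ds\quad(0\le l,k\le q).
$$
On $C[0,1]$, the operator $\mathcal T_\kappa$ has norm at most $2$.

**Lemma 6.** *The matrices $X(\kappa)$ are invertible, $\sup_{\kappa\ge0}\|X(\kappa)^{-1}\|<\infty$, and $(X(\kappa)^{-1})_{qq}\ge1$.*

*Proof.* For a real polynomial $\phi\ne0$ of degree at most $q$, put $U=\mathcal T_\kappa\phi$ and $u=U'$. Then $u+\kappa U=(1+\kappa)\phi$, so
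$$
(1+\kappa)\int_0^1\phi u=\int_0^1u^2+\frac\kappa2U(1)^2>0.
$$
Thus $X(\kappa)$ is invertible.

As $\kappa\to\infty$, $U$ converges boundedly to $\phi$ on $(0,1]$. Integration by parts shows that $X(\kappa)$ tends to the matrix of the bilinear form $\psi(0)\phi(0)+\int_0^1\psi\phi'$. If this form vanishes for all $\psi$ of degree at most $q$, the choices $\psi=s\phi'$ and $\psi=1$ give $\phi=0$. The limit is therefore invertible, and the uniform bound follows by continuity.

Now choose $\phi$ so that $\int_0^1s^lu=0$ for $l<q$ and $\int_0^1s^qu=1$. Its coefficient of $s^q$ is $\phi_q=(X(\kappa)^{-1})_{qq}$. Differentiating $q$ times gives
$$
u^{(q)}+\kappa u^{(q-1)}=(1+\kappa)\,q!\,\phi_q, \tag{9}
$$
so $u^{(q)}=\beta e^{-\kappa s}$ for some $\beta$. Put $\chi=s(1-s)$ and $I_l=\int_0^1e^{-\kappa s}\chi^l$. Integration by parts and the moment conditions yield
$$
\beta I_q=\int_0^1u^{(q)}\chi^q=\frac{(2q)!}{q!},\qquad\int_0^1u^{(q-1)}\chi^{q-1}=0.
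$$
Integrating (9) against $\chi^{q-1}$ therefore gives
$$
\phi_q=\binom{2q}q\frac{I_{q-1}}{(1+\kappa)I_q\int_0^1\chi^{q-1}}.
$$
Finally, $I_q\le I_{q-1}$ and $\kappa I_q=\int_0^1e^{-\kappa s}(\chi^q)'\le qI_{q-1}$. Hence $\phi_q\ge\binom{2q}q/(q+1)\ge1$. ∎

**Lemma 7.** *There are an absolute constant $C_2$ and numbers $\tau_q>0$, independent of $K$, with the following property. Suppose that $\tau\le\tau_q$, that $\Phi$ is Schur, and that*
$$
|\operatorname{tr}(e^{A_0t}\Phi^l)|\le n,\qquad|\operatorname{tr}(e^{A_0t}\Phi_a)|\le15n \tag{10}
$$
*for all $t\in[0,1/8]$, $a\in[0,1]$ and integers $l\ge0$. Then $\operatorname{dist}(1,\sigma(\Phi))\le(C_2\tau)^{2q}$.*

*Proof.* Use complex coordinates in which $A_0=\operatorname{diag}(\mathrm i\omega_j)$ and $b=(1,\dots,1)^\top$. Write $\tau K=g=(g_0,\dots,g_q)$ and $\kappa=gb$. The number $\kappa$ is real, and it is positive because $\det\Phi=e^{-\kappa}$. Taking Fourier coefficients in (10) gives
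$$
|(\Phi^l)_{jj}|\le n,\qquad|(\Phi_a)_{jj}|\le15n. \tag{11}
$$
Below, the constants in $O(\tau)$ and the meaning of "small $\tau$" depend only on $q$.

*(1) A bound on the gain.* We claim that, for small $\tau$,
$$
\max_j|g_j|\le32n(1+\kappa). \tag{12}
$$
Otherwise, $a=32n/\max_j|g_j|$ satisfies $a<1$ and $a\kappa<1$. The entries of $ag$ are bounded by $32n$, so
$$
\Phi_a=e^{-abg}+O(\tau)=I-\frac{1-e^{-a\kappa}}{a\kappa}\,abg+O(\tau).
$$
Some diagonal entry then has modulus at least $32(1-e^{-1})n-1-O(\tau)>15n$. This contradicts (11).

*(2) A large entry of the resolvent.* Let $x^0=(I-\Phi)^{-1}(0,\dots,0,1)^\top$, so that $x^0_q=((I-\Phi)^{-1})_{qq}$. On $[0,1]$, solve $x'=\tau A_0x-bu$ with $u=gx$ and $x(0)=x^0$. Then
$$
(I-\Phi)x^0=\int_0^1e^{-\tau A_0s}b\,u(s)\,ds.
$$
With $E_j(s)=e^{\mathrm i\tau\omega_js}$, this says that $\int_0^1\bar E_ju$ is $0$ for $j<q$ and $1$ for $j=q$. Variation of constants also gives
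$$
u+G*u=\sum_jg_jx^0_jE_j,\qquad G=\sum_jg_jE_j,
$$
where $(G*u)(s)=\int_0^sG(s-t)u(t)\,dt$.

Put $\zeta=2\mathrm i\tau\omega$ and
$$
\varphi_l(s)=E_0(s)\Big(\frac{e^{\zeta s}-1}\zeta\Big)^l,\qquad0\le l\le q.
$$
Each $\varphi_l$ is a combination of $E_0,\dots,E_l$ in which $E_l$ has coefficient $\zeta^{-l}$. Moreover, $\varphi_l=s^l+O(\tau)$ in $C^1[0,1]$. Write $\sum_jg_jx^0_jE_j=(1+\kappa)\sum_kf_k\varphi_k$. Let $u_k$ be the unique solution of $u_k+G*u_k=(1+\kappa)\varphi_k$, and put $\tilde X_{lk}=\int_0^1\bar\varphi_lu_k$. Then $u=\sum_kf_ku_k$, and
$$
\tilde Xf=\bar\zeta^{-q}(0,\dots,0,1)^\top,\qquad g_qx^0_q=(1+\kappa)\zeta^{-q}f_q.
$$

We compare $\tilde X$ with $X(\kappa)$. For $U_k(s)=\int_0^su_k$, we have $G*u_k=\kappa U_k+G'*U_k$. Hence
$$
U_k=\mathcal T_\kappa\Big(\varphi_k-\frac{G'}{1+\kappa}*U_k\Big).
$$
By (12), $G'/(1+\kappa)=O(\tau)$. Since $\|\mathcal T_\kappa\|\le2$, it follows that $U_k=\mathcal T_\kappa s^k+O(\tau)$ in $C[0,1]$. Therefore
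$$
\tilde X_{lk}=\bar\varphi_l(1)U_k(1)-\int_0^1\bar\varphi_l'U_k=X(\kappa)_{lk}+O(\tau),
$$
uniformly in $\kappa$. By Lemma 6, $\tilde X$ is invertible and $|(\tilde X^{-1})_{qq}|\ge1/2$ for small $\tau$. Thus $|g_qx^0_q|\ge\frac12(1+\kappa)|\zeta|^{-2q}$, and (12) gives
$$
|((I-\Phi)^{-1})_{qq}|\ge\frac{(2\omega\tau)^{-2q}}{64n}.
$$

*(3) An eigenvalue near one.* Lemma 5 and (11) now yield
$$
\operatorname{dist}(1,\sigma(\Phi))\le192\,n^22^n(2\omega\tau)^{2q}.
$$
Since $n=q+1$, this is at most $(C_2\tau)^{2q}$ for an absolute $C_2$. ∎

We now prove Theorem 4. Choose $\rho_q$ so that $\rho\le\rho_q$ implies $\tau\le\min\{\tau_q,1/16\}$ and $(C_2\tau)^{2q}\le1/4$.

**(Part I.)** We construct the graph. For $t\in[0,1/8]$, the *slot* $[L,t]$ consists of the Laplacian $L$ for time $\tau$, followed by the empty graph for time $1/8+t-\tau$. For rational $a\in[0,1]$ and $t\in[0,1/8]$, take the following blocks:

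- type I: $l\ge1$ slots $[L_*,0]$, followed by $[aJ,t]$;
- type II: the three slots $[Q_1,0]$, $[Q_2,0]$, $[aJ,t]$.

Here $aJ$ is the Laplacian of the complete graph with weights $a/N$. The resulting test graph is undirected, has degrees at most $1$, and has dwell time at least $\tau$.

Slots have length at most $1/4$, so every unit interval contains three consecutive slots. These include either an $L_*$ slot, or both a $Q_1$ slot and a $Q_2$ slot. Every path edge thus has integrated weight at least $\tau/4=\rho$. The graph belongs to $\mathfrak G(N,\rho,1,1)$.

**(Part II.)** Suppose that $K$ achieves GUEC on this graph for $A=A_0+\mu I$, where $\mu\ge0$. Along an eigenvector of $L$ with eigenvalue $a$, the slot $[L,t]$ acts as $e^{\mu(1/8+t)}e^{A_0t}\Phi_a$. The scalar factor is at least one, so removing it preserves the Schur property.

Put $\Psi=e^{A_0t}\Phi_a$. Blocks of type I show that $\Psi\Phi^l$ is Schur for all $l\ge1$. Taking $a=0$ gives the first bound in (10), which is trivial for $l=0$. Taking also $t=0$ shows that $\Phi$ is Schur. Blocks of type II supply the remaining hypothesis of Lemma 4 with $F=I$ and $G=\Phi$, which gives the second bound in (10). Both bounds extend to real $a$ and $t$ by continuity.

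By Lemma 7, $\Phi$ has an eigenvalue $\lambda=1-\epsilon$ with $|\epsilon|\le(C_2\tau)^{2q}\le1/4$.

**(Part III.)** It remains to gain the factor $N^{-2}$. The computation is that of Young's theory of successive overrelaxation [14]. Let $\xi$ be an eigenvector of $Q_1+Q_2$ for $1+\nu$, and put $\xi_k=Q_k\xi$. Then $Q_1\xi_2=\nu\xi_1$ and $Q_2\xi_1=\nu\xi_2$. The vectors $\xi_1,\xi_2$ are orthogonal to $\mathbf 1$, and they are independent because $0<\nu<1$.

Tensor them with an eigenvector of $\Phi$ for $\lambda$. On the resulting plane, the block of type II with $a=t=0$ acts as
$$
e^{3\mu/8}\begin{bmatrix}1&0\\-\epsilon\nu&\lambda\end{bmatrix}\begin{bmatrix}\lambda&-\epsilon\nu\\0&1\end{bmatrix}.
$$
The product of the two matrices has trace $2\lambda+\epsilon^2\nu^2$ and determinant $\lambda^2$. Its eigenvalues are therefore $s_1^2,s_2^2$, where $s_1,s_2$ are the roots of $s^2-\epsilon\nu s-\lambda$. We have
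$$
(1-s_1)(1-s_2)=\epsilon(1-\nu),\qquad(1-s_1)+(1-s_2)=2-\epsilon\nu.
$$
One of the two factors, say $1-s_2$, has modulus at least $1/2$. Hence
$$
|1-s_1|\le2|\epsilon|(1-\nu)\le\pi^2|\epsilon|/N^2\le1/2,
$$
and so $|s_1|^2\ge\exp(-4\pi^2|\epsilon|/N^2)$. The transition matrix of the block is Schur. Consequently,
$$
\mu<\frac{32\pi^2}3\cdot\frac{|\epsilon|}{N^2}\le\frac{(44C_2\rho)^{2q}}{N^2}.
$$
Undoing the normalization proves the theorem with $C=44C_2$. ∎

### F. Proof of Theorem 5

We use the normalization (5) and take $c=1/(10C_1)$. Put $\Gamma=(C_1/\rho)^{2q}$ and $\theta=5(q+1)\gamma$. Then
$$
\theta\le\theta N^2\Gamma=5(q+1)100^{-q}\le1/10.
$$
In Parts I–III, we assume that $\sigma(A)$ lies in the closed right-half plane. Then $(A,B)$ is controllable, and we choose $K$ by (3) and (4).

**(Part I.)** We put the closed loop in the form required by Theorem 1. Let $\Pi$ be the orthogonal projection onto $\operatorname{Ran}(P^{1/2}B)$, and let $H=P^{1/2}BRB^\top P^{1/2}$. By (3) and (4),
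$$
P^{1/2}(A+\gamma I)P^{-1/2}=S+\tfrac12H,\qquad0\le H=\Pi H\Pi\le\theta I,\qquad P^{1/2}BKP^{-1/2}=\rho^{-1}\Pi,
$$
where $S$ is skew-symmetric. Put $z_i=e^{\gamma t}P^{1/2}e_i$ and $y_i=\Pi z_i$. Then $\sum_iy_i=0$ and
$$
\dot z_i=Sz_i+v_i,\qquad v=\tfrac12(I\otimes H)y-\rho^{-1}(L\otimes I)y.
$$
Fix $s\ge0$. With all integrals taken over $[s,s+1]$, define
$$
\mathcal Y=\int\|y\|^2,\qquad\mathcal D=\frac1\rho\int y^\top(L\otimes I)y.
$$
By (1) and $\rho\le1$, we have $\rho\int\|v\|^2\le\frac12\theta^2\mathcal Y+4\mathcal D$.

**(Part II.)** We show that
$$
\theta\mathcal Y\le\mathcal D. \tag{13}
$$
For every pair with $\int\bar w_{ij}\ge\rho$, Theorem 1 applied to $z_i-z_j$ gives
$$
\int\|y_i-y_j\|^2\le\Gamma\Big(\frac1\rho\int\bar w_{ij}\|y_i-y_j\|^2+2\rho\int\big(\|v_i\|^2+\|v_j\|^2\big)\Big).
$$
Any two nodes $k,l$ are joined by a simple path of fewer than $N$ such pairs. Each node lies on at most two edges of this path. The Cauchy–Schwarz inequality and (1) therefore give
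$$
\int\|y_k-y_l\|^2\le N\Gamma\Big(\mathcal D+4\rho\int\|v\|^2\Big)\le N\Gamma(17\mathcal D+2\theta^2\mathcal Y).
$$
Since $\sum_iy_i=0$, we have $\|y\|^2=\frac1N\sum_{k<l}\|y_k-y_l\|^2$. Hence
$$
\theta\mathcal Y\le\theta N^2\Gamma\big(8.5\,\mathcal D+\theta^2\mathcal Y\big)\le0.85\,\mathcal D+0.01\,\theta\mathcal Y,
$$
which proves (13).

**(Part III.)** Almost everywhere,
$$
\frac d{dt}\|z\|^2=y^\top(I\otimes H)y-\frac2\rho\,y^\top(L\otimes I)y\le\theta\|z\|^2.
$$
Integrating the equality and using (13), we obtain
$$
\|z(s+1)\|^2-\|z(s)\|^2\le\theta\mathcal Y-2\mathcal D\le0.
$$
Divide $[s,t]$ into unit intervals and one shorter interval. This gives $\|z(t)\|^2\le e^\theta\|z(s)\|^2\le2\|z(s)\|^2$. Since $\|z\|^2=e^{2\gamma t}V$, this is (8).

**(Part IV.)** In general, choose real coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Hurwitz and $\sigma(A_u)$ lies in the closed right-half plane. Partition $B$ into $B_u$ and $B_s$ accordingly. If $A_u$ is absent, take $K=0$.

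Otherwise $(A_u,B_u)$ is controllable. The range of $B_u$ has codimension at most $q$, because it is the image of $\operatorname{Ran}B$ under a surjective linear map. Let $K_u$ be the gain constructed above for this pair, and set $K=[K_u,0]$. The component $e^u$ satisfies (8). The remaining component obeys
$$
\dot e^s=(I\otimes A_s)e^s-(L\otimes B_sK_u)e^u,\qquad\|L\|\le2.
$$
Variation of constants gives GUEC, with constants independent of the graph. ∎

## VI. Examples

**Example 1.** Take three agents. Divide each interval $[k,k+1)$ into $2^{k+1}$ equal parts, and activate the undirected edges $\{1,2\}$ and $\{2,3\}$ alternately with weight one. This graph belongs to $\mathfrak G(3,\frac12,2,1)$. It is never connected and has no positive dwell time. The integer shifts of $w_{12}$ are at mutual distance $1/2$ in $L^1(0,1)$, so precompactness fails too. The theorems of [1] and [6] do not apply.

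Theorem 5 nevertheless gives GUEC for every stabilizable pair satisfying (7), including oscillators with Jordan blocks of any size. For the double integrator, (3) and (4) with $R=1$ give
$$
P=\begin{bmatrix}8\gamma^3&4\gamma^2\\4\gamma^2&4\gamma\end{bmatrix},\qquad K=\delta^{-1}[\gamma,\ 1].
$$

**Example 2.** This example illustrates Lemma 7 for $q=1$. Let
$$
A_0=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=[0,\ k].
$$
As $k\to\infty$, a pulse of length $\tau$ sends the second coordinate to zero and freezes the first. Thus $\Phi\to e^{-A_0\tau}\operatorname{diag}(1,0)$. This limit has the eigenvalue $\cos\omega\tau=1-\omega^2\tau^2/2+O(\tau^4)$. Even at infinite gain, the contraction per pulse is only of order $\tau^2$.

## VII. Conclusion

On balanced, jointly $(\delta,T)$-connected networks with bounded measurable weights, a constant gain synchronizes all stabilizable agents with $n-\operatorname{rank}B\le q$ and growth rate at most $(c\rho)^{2q}/(N^2T)$. No precompactness, dwell time or index condition is needed. For $N\ge3$ and $\rho\le\rho_q$, this worst-case bound is optimal apart from the absolute constant $c$. The best constants, the exact margin of a prescribed pair $(A,B)$, and unbalanced networks are not treated here.
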